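# The Number of ε-Constraint Problems Needed for Box Representations with Any Fixed Number of Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

Given an optimization problem with a fixed number $Q\ge 2$ of criteria, a compact outcome set, and a starting box of volume $A$ containing its nondominated set, we want to cover this set by boxes of volume at most $\Delta$, each containing a known nondominated point. We present a box algorithm which does so by solving $\mathcal O((A/\Delta)^{\gamma(Q)})$ lexicographic ε-constraint problems, where

$$\gamma(Q)=\frac Q4 \ \text{ for even } Q,\qquad \gamma(Q)=\frac Q4-\frac1{12}\ \text{ for odd } Q .$$

This order is optimal in the worst case among all algorithms, including randomized ones, which access the problem only through scalarizations that are convex in the criterion space. The output has $\mathcal O((A/\Delta)^{1-1/Q})$ points and boxes, which is also optimal in the worst case. If the ε-constraint problems must be fixed in advance, the exponent is $Q-1$.

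In the same model and for $Q\ge3$, we determine the worst-case effort for every power mean of the side lengths as accuracy measure. The geometric mean, which corresponds to the volume, is the strongest one for which the effort can be bounded in terms of the accuracy.

**Keywords:** Multiple objective optimization; representative systems; box algorithm; ε-constraint method; coverage; lower bounds.

## 1 Introduction

We consider the multicriteria optimization problem

$$\min\ f(x)=(f_1(x),\dots,f_Q(x))\quad\text{s.t. } x\in\mathcal X ,$$

whose outcome set $\mathcal Y:=f(\mathcal X)\subseteq\mathbb R^Q$ is nonempty and compact. Our algorithms need no further assumption, and our lower bounds use only finite sets $\mathcal Y\subseteq\mathbb Z^Q$. We write $y\leqq y'$ if $y_j\le y'_j$ for all $j$. If moreover $y\ne y'$, then $y$ *dominates* $y'$. The outcomes dominated by no other outcome form the *nondominated set* $\mathcal Y_N$. By compactness, every $y\in\mathcal Y$ satisfies $z\leqq y$ for some $z\in\mathcal Y_N$.

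A *box* is a product of intervals. We are given a *starting box* $R_0\supseteq\mathcal Y_N$ of volume $A>0$, obtained for instance from bounds on the individual objectives. It is part of the input because the lexicographic optima need not span such a box when $Q\ge3$ (see Ehrgott and Tenfelde-Podehl [5]).

For $0<\Delta\le A$, a *$\Delta$-representation* consists of a finite set $Rep\subseteq\mathcal Y_N$ and finitely many boxes such that

- the boxes cover $\mathcal Y_N$,
- every box has volume at most $\Delta$, and
- every box contains a point of $Rep$.

One point may represent several boxes. Cutting each box into at most $2^Q$ parts makes the representing point a vertex, although not a prescribed one. Throughout, $n:=A/\Delta$, and hidden constants may depend on $Q$.

Hamacher, Pedersen and Ruzika [8] introduced $\Delta$-representations for $Q=2$, with each rectangle represented by its lower right vertex. Building on Sayın [17], they assess a representation by its cardinality, accuracy, error and cluster density. The error is zero if $Rep\subseteq\mathcal Y_N$. They give an adaptive (*a posteriori*) and a non-adaptive (*a priori*) algorithm, both with zero error and $\mathcal O(n)$ subproblems. Their open questions include the use of $Q$-dimensional boxes and of other accuracy measures, such as the longest side or the diagonal.

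Later methods for $Q\ge3$ give different guarantees. The tricriteria box algorithm of Kuhn and Ruzika [13] bounds the coverage error and the number of iterations, but may return dominated points. Kirlik and Sayın [11] obtain nondominated representatives by solving bilevel programs. Dächert and Teichert [4] and Eichfelder et al. [6] measure a box by its shortest side. The grids of Papadimitriou and Yannakakis [14] and Herzel et al. [9] guarantee approximate dominance, and such a grid yields a $\Delta$-representation with $\mathcal O(n^{Q-1})$ subproblems. The whole nondominated set can be found with $\mathcal O(|\mathcal Y_N|^{\lfloor Q/2\rfloor})$ subproblems (Dächert and Klamroth [3], Klamroth et al. [12]), but this number is not bounded in terms of $n$. We know of no earlier bound for $\Delta$-representations with $Q\ge3$ that improves on the grid.

We prove that $\Theta(n^{\gamma(Q)})$ subproblems are sufficient and, in the model of Section 2, necessary in the worst case (Theorems 3.1 and 4.1).

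| $Q$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| exponent $Q-1$ of the grid | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
| optimal exponent $\gamma(Q)$ | 1/2 | 2/3 | 1 | 7/6 | 3/2 | 5/3 | 2 |

Thus the bound $\mathcal O(A/\Delta)$ of [8] extends to three and four criteria and no further. For the longest side or the diagonal, already three criteria rule out any bound in terms of the accuracy in this model (Theorem 5.1).

Several ingredients come from other areas. Our initialization is a sparse grid (see Bungartz and Griebel [2]). We count vectors whose coordinates determine one another, as in the bounds of Riis [16] and Aracena [1] for guessing games and Boolean networks. We encode these vectors along a random order, an idea used by Paturi, Pudlák and Zane [15]. The hard instances adapt the product of staircases known from the study of maximal empty orthants (see Kaplan et al. [10]).

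Section 2 describes the subproblems. Section 3 presents and analyzes two algorithms, and Section 4 proves the matching lower bounds. Section 5 treats the quality attributes and other accuracy measures. Section 6 lists open questions.

## 2 The lexicographic ε-constraint method and convex subproblems

For an index $j$ and a vector $\varepsilon$ of bounds, consider

$$\operatorname{lex\,min}\ \bigl(f_j(x),(f_m(x))_{m\ne j}\bigr)\quad\text{s.t. } f_m(x)\le\varepsilon_m\ \ (m\neq j),\quad x\in\mathcal X. \tag{$P^j_\varepsilon$}$$

Our algorithms solve only subproblems of this kind. Call $w\in\mathbb R^Q$ *reachable* if $y\leqq w$ for some $y\in\mathcal Y$. The following standard fact corresponds to Theorem 2.1 of [8].

**Proposition 2.1** *If $P^j_\varepsilon$ is feasible, its optimal outcome $z$ is nondominated. The vector $\varepsilon$ is reachable if and only if $P^j_\varepsilon$ is feasible and $z\leqq\varepsilon$.*

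**Proof:** An outcome dominating $z$ would be feasible and lexicographically smaller. An outcome $y\leqq\varepsilon$ is feasible and gives $z_j\le y_j\le\varepsilon_j$. The converse is immediate. □

The lower bounds allow more general subproblems. A *convex subproblem* is given by a convex set $D\subseteq\mathbb R^Q$ and a total preorder $\preceq$ on $D$ for which all sets $\{y'\in D:y'\preceq y\}$ are convex. Its answer is an arbitrary $\preceq$-least point of $\mathcal Y\cap D$, or the statement that $\mathcal Y\cap D=\emptyset$. No convexity is required of $\mathcal X$ or $\mathcal Y$. Examples are $P^j_\varepsilon$, weighted sums and augmented Tchebycheff problems, each with any number of linear constraints on the objective values.

In our model an algorithm knows $R_0$ and the required accuracy, and it learns about $\mathcal Y$ only from the answers to its subproblems.

## 3 Two versions of the $Q$-dimensional box algorithm

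The a posteriori algorithm first solves a sparse family of subproblems. Afterwards it repeatedly tests a region in which no outcome is known. Each test either supplies a representing point for one of a few candidate boxes or proves the region empty. Most of the analysis concerns the number of empty regions.

### 3.1 Initialization and update

In Sections 3.1 and 3.2 we scale and shift the objectives so that $R_0=[\frac12,1]^Q$. The admissible volume is then $2^{-Q}/n$. Put

$$L:=\lceil\log_2n\rceil+2Q,\qquad K:=L+Q .$$

A *dyadic interval of level* $a\ge0$ is an interval $(i2^{-a},(i+1)2^{-a}]\subseteq(0,1]$ with integral $i$. A product $W$ of such intervals is a *dyadic box*. Its *shape* is the vector $a=(a_1,\dots,a_Q)$ of their levels, and $|a|:=\sum_m a_m$. The upper corner of $W$ is denoted by $\operatorname{top}(W)$. We call $W$ reachable if $\operatorname{top}(W)$ is reachable.

A *tile* is a dyadic box $T$ with $L\le|a|<K$. Let $t:=\max a$ and $F:=\{m:a_m=t\}$. We associate two boxes with $T$.

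- $\widehat T$ is the dyadic box containing $T$ with levels $\max\{a_m-1,0\}$. Its volume is at most $2^{Q-L}\le2^{-Q}/n$.
- $T^-$ is obtained by shifting $T$ down by $2^{-t}$ in every coordinate of $F$. If $T^-$ leaves $(0,1]^Q$, its upper corner is not reachable.

The tile $T$ is *critical* if $T$ is reachable and $T^-$ is not.

**Proposition 3.1**

*a) With $\mathcal O(n^{1-1/Q})$ subproblems one finds a set $Rep_0\subseteq\mathcal Y_N$ with the following property. For every reachable dyadic box $W$ whose shape satisfies $|a|<K$, there is $z\in Rep_0$ with $z\leqq\operatorname{top}(W)$.*

*b) There are $\mathcal O(n^{1-1/Q})$ critical tiles, and $Rep_0$ determines them.*

**Proof:** We first show

$$\sum_{|a|<K}2^{|a|-\max a}=\mathcal O(n^{1-1/Q}).\tag{1}$$

If $|a|=s$ and $\max a=t$, the numbers $t-a_m$ are nonnegative and sum to $i:=Qt-s$. Hence there are at most $(i+1)^Q$ such shapes, each contributing $2^{s(1-1/Q)}2^{-i/Q}$. The sum over $i\ge0$ converges, and the sum over $s<K$ is geometric. This proves (1).

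a) For each shape $a$ with $|a|<K$, choose $j$ with $a_j=\max a$. Solve $P^j_{\operatorname{top}(W)}$ for all boxes $W$ of this shape. Since the $j$-th bound is not used, these are only $2^{|a|-\max a}$ different problems. Now apply (1) and Proposition 2.1.

b) The shift $T\mapsto T^-$ divides the tiles of shape $a$ into chains. The lowest tile of a chain has the side $(0,2^{-t}]$ in some coordinate of $F$, so there are at most $Q\,2^{|a|-t}$ chains. Reachability is monotone along a chain, so each chain contains at most one critical tile. The claims follow from (1) and a). □

The algorithm maintains a set $Rep$ with $Rep_0\subseteq Rep\subseteq\mathcal Y_N$ and a set $V$ of unreachable vectors. A *cell* is a dyadic box of shape $(K,\dots,K)$. A cell $C$ is *settled* if one of the following holds:

1. $C\subseteq\widehat T$ for a critical tile $T$ containing a point of $Rep$.
2. Some $z\in Rep$ is componentwise at most the lower corner of $C$.
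3. $\operatorname{top}(C)\leqq v$ for some $v\in V$.

In the last two cases $C$ contains no nondominated point.

Fix a cell $C$. For $0\le a\le K$, let $(l_m(a),u_m(a)]$ be the dyadic interval of level $a$ containing the $m$-th side of $C$. For $k\in\{0,\dots,K\}^Q$ put $u(k):=(u_1(k_1),\dots,u_Q(k_Q))$. Decreasing $k$ can only increase $u(k)$. Let $e^j$ denote the $j$-th unit vector.

The next lemma shows that a nondominated point below $u(k)$, or slightly above it in one coordinate, either serves as a representative for $C$ or can be replaced by a coarse reachable box.

**Lemma 3.1** *Let $z\in\mathcal Y_N$. Suppose that either $z\leqq u(k)$, or there is an exceptional index $j$ with $k_j\ge1$, $z\leqq u(k-e^j)$ and $z_j>u_j(k_j)$. Then at least one of the following statements holds.*

*a) $z$ lies in a critical tile $T$ with $C\subseteq\widehat T$.*

*b) There is a reachable dyadic box $W$ of shape $a\leqq k$ with $|a|<K$ such that each coordinate $m$ satisfies one of*

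$$\begin{aligned}
&\text{(i)}&&\operatorname{top}_m(W)\le l_m(a_m);\\
&\text{(ii)}&&a_m=k_m\ \text{ and }\ \operatorname{top}_m(W)=u_m(k_m);\\
&\text{(iii)}&&m\text{ is exceptional},\ \ a_m=k_m\ \text{ and }\ \operatorname{top}_m(W)=u_m(k_m)+2^{-k_m}.
\end{aligned}$$

**Proof:** Let $r_m$ be the smallest level $a\le k_m$ with $z_m\notin(l_m(a),u_m(a)]$, and let $r_m:=k_m$ if there is none. Let $W_0$ be the dyadic box of shape $r$ containing $z$. It is reachable.

If $m$ is not exceptional, then $z_m\le u_m(k_m)\le u_m(r_m)$, so $W_0$ satisfies (i) or (ii). For an exceptional $j$, the value $z_j$ lies in the upper half of the interval of level $k_j-1$, and the side of $C$ lies in the lower half. Hence $r_j=k_j$ and (iii) holds. If $|r|<L$, we take $W=W_0$.

Otherwise let $t$ be the smallest integer with $\sum_m\min\{r_m,t\}\ge L$, and put $a_m:=\min\{r_m,t\}$. Then $\max a=t$ and $L\le|a|<K$. Let $T$ be the tile of shape $a$ containing $z$. At all levels below $r_m$, the value $z_m$ and the side of $C$ lie in the same interval. Thus $C\subseteq\widehat T$. If $T$ is critical, a) holds.

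If $T$ is not critical, then $W:=T^-$ is reachable. Outside $F$ it has the same sides as $W_0$. For $m\in F$ we have $\operatorname{top}_m(T)\le u_m(t)$, unless $m$ is exceptional and $t=k_m$. After the shift we obtain (i) in the first case and (ii) in the second. □

Both (i) and (ii) imply $\operatorname{top}_m(W)\le u_m(k_m)$. Call $k$ *free* if no $z\in Rep$ satisfies $z\leqq u(k)$.

**Proposition 3.2** *Let $C$ be unsettled.*

*a) The vector $(K,\dots,K)$ is free.*

*b) If $k$ is free, every $z\in\mathcal Y_N$ with $z\leqq u(k)$ lies in a critical tile containing no point of $Rep$.*

*c) If $k$ is a componentwise minimal free vector and $k_j\ge1$, there is a box $W^j$ as in Lemma 3.1 b) that satisfies (iii) in coordinate $j$, and (i) or (ii) in all other coordinates.*

**Proof:** Since $C$ is unsettled, the tile in alternative a) of Lemma 3.1 cannot contain a point of $Rep$.

a) Otherwise apply the lemma with $k=(K,\dots,K)$ to a point $z\in Rep$ with $z\leqq\operatorname{top}(C)$. Alternative b) holds. All $a_m$ are less than $K$, so (i) holds in every coordinate. By Proposition 3.1, a point of $Rep_0$ is at most the lower corner of $C$. Hence $C$ is settled, a contradiction.

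b) Alternative b) would give $\operatorname{top}(W)\leqq u(k)$, and by Proposition 3.1 the vector $k$ would not be free. Thus alternative a) holds.

c) Since $k$ is free and $k-e^j$ is not, the lemma applies to some $z\in Rep$ with exceptional index $j$. Alternative b) holds. If coordinate $j$ satisfied (i) or (ii), then again $k$ would not be free. □

### 3.2 The a posteriori algorithm

---

**Algorithm 1** A posteriori algorithm.

**Input:** A problem with $Q$ criteria, a starting box $R_0$, an accuracy $\Delta$.

**Output:** A $\Delta$-representation.

1. Compute $Rep_0$ and the critical tiles. Set $Rep\leftarrow Rep_0$ and $V\leftarrow\emptyset$.
2. While there is an unsettled cell $C$:
   - Choose a minimal free vector $k$ for $C$, and set $v\leftarrow u(k)$.
   - Solve $P^Q_v$.
   - If it has an optimal outcome $z\leqq v$, add $z$ to $Rep$. Otherwise add $v$ to $V$.
3. Return $Rep$ and the boxes $\widehat T$ for all critical tiles $T$ containing a point of $Rep$.

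---

By Propositions 3.1 and 3.2 b), only $\mathcal O(n^{1-1/Q})$ iterations enlarge $Rep$. We call the other iterations *empty*. They produce distinct vectors $v$, because $\operatorname{top}(C)\leqq v$ and $C$ is unsettled.

For an empty iteration, choose boxes $W^j$ according to Proposition 3.2 c). For $m\ne j$ let $a_{jm}$ be the level of the $m$-th side of $W^j$, and put $a_{jm}:=0$ if $k_j=0$. From now on $a$ denotes the array $(a_{jm})_{j\ne m}$. The pair $(k,a)$ is the *type* of the iteration. It is an integral point of $K\cdot\mathcal P$, where

$$\mathcal P:=\Bigl\{(k,a):\ 0\le a_{jm}\le k_m\ \ (j\ne m),\quad k_j+\sum_{m\ne j}a_{jm}\le1\ \ (1\le j\le Q)\Bigr\}.$$

Define

$$\Phi(a):=\min_{\prec}\ \sum_{m=1}^Q\ \max_{j\prec m}a_{jm},\tag{2}$$

where $\prec$ ranges over the linear orders of $\{1,\dots,Q\}$ and an empty maximum is zero.

**Lemma 3.2** *At most $2^{\Phi(a)}$ empty iterations have type $(k,a)$.*

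**Proof:** Consider two such iterations, with cells $C,C'$ and vectors $v,v'$. Fix $j$, and suppose that for every $m\ne j$ the $m$-th sides of $C$ and $C'$ lie in the same dyadic interval of level $a_{jm}$. We claim that $v_j=v'_j$.

If $k_j=0$, both values are $1$. Otherwise take the box $W^j$ of the first iteration. Conditions (i) and (ii) refer only to intervals shared by the two cells, so $\operatorname{top}_m(W^j)\le v'_m$ for $m\neq j$. Since $W^j$ is reachable and $v'$ is not,

$$v'_j<\operatorname{top}_j(W^j)=v_j+2^{-k_j}.$$

Both $v_j$ and $v'_j$ are multiples of $2^{-k_j}$, so $v'_j\le v_j$. The claim follows by symmetry.

Now take an order attaining (2). Encode an iteration by recording, for each $m$, the interval of level $\max_{j\prec m}a_{jm}$ that contains the $m$-th side of its cell. There are $2^{\Phi(a)}$ codes.

If two iterations have the same code, then $v_j=v'_j$ follows by induction along $\prec$. Indeed, for $m\succ j$ the code supplies the hypothesis of the claim. For $m\prec j$ the hypothesis follows from $v_m=v'_m$ and $a_{jm}\le k_m$. Thus $v=v'$, and the two iterations coincide. □

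The exponent $\gamma(Q)$ comes from the following extremal result. Its second assertion will let us sum over all types without losing logarithmic factors.

**Lemma 3.3** *The maximum of $\Phi$ on $\mathcal P$ is $\gamma(Q)$, and it is attained at only finitely many points.*

**Proof:** For each $m$, list the other indices as $\pi_1(m),\dots,\pi_{Q-1}(m)$ in nonincreasing order of $a_{jm}$. For $2\le s\le Q$, introduce the *edge*

$$E=\{m,\pi_1(m),\dots,\pi_{s-1}(m)\}$$

with *root* $m$ and weight $w_E:=a_{\pi_{s-1}(m),m}-a_{\pi_s(m),m}\ge0$. For $s=Q$ the second term is read as zero. Edges with different roots count as different.

An order *wins* an edge if the root comes first in that edge, and *loses* it otherwise. By telescoping, the sum in (2) is the total weight of the lost edges. Similarly, the total weight of the edges containing $j$ is

$$\deg(j)=\max_{i\ne j}a_{ij}+\sum_{m\neq j}a_{jm}\le1 .$$

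The weighted edges determine $a$. If all degrees equal $1$, they also determine $k$, since then $k_j=\max_{i\ne j} a_{ij}$.

*Even $Q$.* A uniformly random order loses an edge of size $s$ with probability $1-1/s\le s/4$, with equality only for $s=2$. Hence

$$\Phi(a)\le\frac14\sum_E|E|\,w_E=\frac14\sum_j\deg(j)\le\frac Q4 .$$

Suppose equality holds. Then all degrees are $1$, all edges of positive weight are pairs, and all orders lose the same weight. Exchanging two adjacent indices $j,m$ shows that $\{j,m\}$ carries the same weight with root $j$ as with root $m$. Each index is the root of only one pair. So the pairs form a perfect matching, with weight $1/2$ for each root. Conversely, these finitely many configurations attain $Q/4$.

*Odd $Q$: the bound.* The map $\pi_1$ has no fixed point, so on a set of odd size it is not an involution. Choose $i$ with $\pi_1(\pi_1(i))\ne i$, and put

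$$b:=\pi_1(i),\qquad c:=\pi_1(b),\qquad d:=\pi_2(i).$$

Let $\lambda:=1/3$ if $c=d$, and $\lambda:=1/4$ otherwise. Order the indices other than $i$ uniformly at random. Then insert $i$ by one of two rules, chosen independently of this order.

- Rule A, with probability $\lambda$: put $i$ directly before the earlier of $b$ and $d$.
- Rule B, with probability $1-\lambda$: put $i$ directly before $b$ if $c\prec b$, and last otherwise.

We claim that an edge $E\ni i$ of size $s$ is lost with probability at most $s/4-1/12$. For $s\ge5$ this number exceeds $1$, so let $s\in\{2,3,4\}$.

If the root is $i$, Rule A wins $E$ with probability $1,1,2/3$, respectively. Rule B wins with probability $1/2$ for $s=2$. For $s=3$ and $c\ne d$, it wins if $c\prec b\prec d$, which has probability $1/6$.

Now let the root be $m\ne i$. Rule B wins if $m$ is first in $E\setminus\{i\}$ and $c\prec b\prec m$ does not hold. This includes the case $m=b$, because then $c\in E$. The probability of this event is $1/(s-1)$ if $E$ contains $b$ or $c$. Otherwise it is

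$$\frac1{s-1}-\frac1{(s+1)s(s-1)},$$

which equals $5/6$, $11/24$, $19/60$ for $s=2,3,4$. If $m\notin\{b,d\}$, Rule A wins whenever $m$ is first in $(E\setminus\{i\})\cup\{b,d\}$, which has probability at least $1/(s+1)$.

This gives the following lower bounds on the probability of winning $E$.

| case | root | $s=2$ | $s=3$ | $s=4$ |
|---|---|---|---|---|
| $c\ne d$ | $i$ | 5/8 | 3/8 | 1/6 |
| $c\ne d$ | any other | 5/8 | 11/32 | 19/80 |
| $c=d$ | $i$, $b$ or $c$ | 2/3 | 1/3 | 2/9 |
| $c=d$ | any other | 2/3 | 7/18 | 5/18 |
| required | | 7/12 | 1/3 | 1/12 |

The claim follows. Edges avoiding $i$ are ordered uniformly, so

$$\Phi(a)\le\frac14\sum_E|E|\,w_E-\frac{\deg(i)}{12}=\frac14\sum_{j\ne i}\deg(j)+\frac{\deg(i)}6\le\frac Q4-\frac1{12}.$$

*Odd $Q$: equality.* Suppose equality holds, and disregard edges of weight zero. All degrees are $1$, and all edges avoiding $i$ are pairs. By the table, $c=d$, and the edges containing $i$ are among

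$$\{i,b,c\}\text{ with root }i,\qquad\{i,b,c\}\text{ with root }b,\qquad\{i,c,g\}\text{ with root }c,$$

for some index $g$. Their weights sum to $1$, so $c$ lies in no other edge. Moreover, $\Phi(a)$ equals $2/3$ plus half the total weight of the pairs.

Order the indices other than $i,c$ uniformly at random. Any prescribed one of the three triples can then be won, by putting $i$ first, both $i$ and $c$ last, or $c$ first. None of these choices affects the pairs. Hence no triple weighs more than $1/3$, and each weighs exactly $1/3$.

Suppose $g\ne b$. Whenever $b\prec g$, we could win two triples by putting $c$ directly after $b$ and $i$ last. The expected loss would then fall below $\Phi(a)$. Therefore $g=b$.

Consequently no other edge meets $\{i,b,c\}$, and the triples lose exactly $2/3$ in every order. The argument for even $Q$ shows that the remaining edges form a perfect matching of the other $Q-3$ indices, with weight $1/2$ for each root. These finitely many configurations attain $2/3+(Q-3)/4=\gamma(Q)$. □

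**Theorem 3.1** *For fixed $Q\ge2$, Algorithm 1 computes a $\Delta$-representation with $\mathcal O(n^{1-1/Q})$ points and boxes. It solves $\mathcal O(n^{\gamma(Q)})$ lexicographic ε-constraint problems and needs a number of further arithmetic operations polynomial in $n=A/\Delta$.*

**Proof:** Let $M$ be the finite set of maximizers in Lemma 3.3. Divide $\mathcal P$ into finitely many polytopes on which $\Phi$ is affine. Each contains at most one point of $M$, and such a point is a vertex. Writing a point of each polytope as a convex combination of its vertices, we obtain a constant $\kappa=\kappa(Q)>0$ with

$$\Phi(x)\le\gamma(Q)-\kappa\operatorname{dist}(x,M)\qquad(x\in\mathcal P).$$

The function $\Phi$ is positively homogeneous. By Lemma 3.2, the number of empty iterations is therefore at most

$$\sum_{x\in K\mathcal P\text{ integral}}2^{\Phi(x)}\le2^{\gamma(Q)K}\sum_{x^*\in M}\ \sum_{x\text{ integral}}2^{-\kappa\|x-Kx^*\|}=\mathcal O(n^{\gamma(Q)}).$$

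The initialization and the other iterations contribute $\mathcal O(n^{1-1/Q})$ subproblems and points, and $1-1/Q\le\gamma(Q)$. Proposition 3.1 b) bounds the number of boxes.

At termination every cell is settled. Hence each cell containing a nondominated point lies in a returned box. Every returned box has admissible volume and contains a point of $Rep\subseteq\mathcal Y_N$. Finally, there are $2^{KQ}=\mathcal O(n^Q)$ cells, so all other steps can be carried out by enumeration. □

### 3.3 The a priori algorithm

If all subproblems are to be fixed in advance, a uniform grid as in [8, 9] can be used. Here we scale $R_0$ to $[0,1]^Q$.

---

**Algorithm 2** A priori algorithm.

**Input:** A problem with $Q$ criteria, a starting box $R_0$, an integer $N\ge1$.

**Output:** A representation by slabs of thickness $1/N$.

1. Solve $P^Q_\varepsilon$ for all $(\varepsilon_1,\dots,\varepsilon_{Q-1})\in\{1/N,2/N,\dots,1\}^{Q-1}$.
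2. For $j<Q$ and $1\le i\le N$, return the slab $\{y\in R_0:(i-1)/N\le y_j\le i/N\}$ if it contains one of the optimal outcomes. Add one such outcome to $Rep$.

---

**Theorem 3.2** *The returned slabs cover $\mathcal Y_N$. With $N=\lceil n\rceil$, Algorithm 2 therefore computes a $\Delta$-representation from $\lceil n\rceil^{Q-1}$ subproblems.*

**Proof:** Let $y\in\mathcal Y_N$. Round its first $Q-1$ coordinates up to a grid vector $\varepsilon$, and let $z$ be the optimal outcome of $P^Q_\varepsilon$. Then $z_Q\le y_Q$. Since $z$ does not dominate $y$, either $z=y$ or $y_j<z_j\le\varepsilon_j$ for some $j<Q$. In both cases $y$ and $z$ share a slab. □

## 4 Lower bounds on the number of subproblems

The instances below have $\mathcal X=\mathcal Y$, with $f$ the identity. They become integral after multiplication by $4$.

Choose one or more disjoint *blocks* $B\subseteq\{1,\dots,Q\}$ with $|B|\ge2$, and an integer $N_B\ge1$ for each. The side of $R_0$ is $[0,2N_B]$ in a coordinate of block $B$, and $[0,1]$ in a coordinate belonging to no block.

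For each block $B$, take all integral vectors that vanish outside $B$ and whose entries on $B$ are at least $N_B$ and sum to $(|B|+1)N_B$. Let $S$ be the set of these vectors over all blocks. None of them dominates another. Put

$$\mathcal Y^0:=\{y\in R_0\cap\tfrac14\mathbb Z^Q:\ z\leqq y\text{ for some }z\in S\}.$$

A *hole* is a point $h\in R_0$ with $h_j=1$ outside the blocks and, on every block $B$,

$$h_j=u_j+\tfrac34,\qquad u_j\in\mathbb Z,\quad u_j\ge N_B,\quad\sum_{j\in B}u_j=(|B|+1)N_B-1 .$$

The number of holes is

$$H=\prod_B\binom{N_B+|B|-2}{|B|-1}=\Omega\Bigl(\prod_BN_B^{|B|-1}\Bigr).$$

No $z\in S$ satisfies $z\leqq h$, since the entries $u_j$ have too small a sum. Conversely, $h$ dominates no point of $S$, since its sum over each block exceeds $(|B|+1)N_B$. Thus $\mathcal Y^h:=\mathcal Y^0\cup\{h\}$ has the nondominated set $S\cup\{h\}$.

**Proposition 4.1** *Suppose a possibly randomized algorithm solves at most $q$ convex subproblems. Suppose that on every instance $\mathcal Y^h$ it returns, with probability at least $1/2$, a set $Rep\subseteq S\cup\{h\}$ containing $h$. Then $q\ge H/2-1$.*

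**Proof:** We first show that the segment between two distinct holes $h,h'$ meets $\mathcal Y^0$. Write $h'-h$ as a positive integral multiple of an integral vector $d$ whose entries have greatest common divisor $1$. The point $y:=h+d/2$ lies on the segment and in $\frac14\mathbb Z^Q$.

Some block $B$ contains an odd entry of $d$. It contains at least two, because the entries of $d$ sum to zero on $B$. For $j\in B$, the value $\lfloor y_j\rfloor$ equals $u_j+d_j/2$ if $d_j$ is even, and $u_j+d_j/2+1/2$ if $d_j$ is odd. These integers are at least $N_B$ and sum to at least $(|B|+1)N_B$. Hence $y\in\mathcal Y^0$.

Fix an answer on $\mathcal Y^0$ for every convex subproblem, and use it also on $\mathcal Y^h$ whenever it remains valid. It must be changed only if $h\in D$ and $h$ strictly precedes all points of $\mathcal Y^0\cap D$. Suppose two holes $h'\preceq h$ had this property. The convex set $\{y\in D:y\preceq h\}$ would contain both and avoid $\mathcal Y^0$, which is impossible. So each subproblem detects at most one hole.

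Fix the random choices of the algorithm and run it on $\mathcal Y^0$. For all but at most $q$ holes, the run on $\mathcal Y^h$ is identical. The output of this run is correct for at most one of them. For a uniformly random hole, the probability of success is therefore at most $(q+1)/H$. □

**Theorem 4.1** *Fix $Q\ge2$. Every algorithm that uses convex subproblems and finds a $\Delta$-representation with probability at least $1/2$ needs $\Omega(n^{\gamma(Q)})$ subproblems in the worst case, even for finite $\mathcal Y\subseteq\mathbb Z^Q$.*

**Proof:** Partition the coordinates into blocks of size $2$, together with one block of size $3$ if $Q$ is odd. For large $n$ put

$$N_B:=\Bigl\lfloor\tfrac18\bigl(n/2^{Q+1}\bigr)^{1/|B|}\Bigr\rfloor .$$

Consider a box containing a hole $h$ and a point $z\in S$ that belongs to block $B$. Relative to $R_0$, its sides are at least $1/(8N_B)$ on $B$ and at least $1/2$ elsewhere. Its volume is at least $2^{-Q}(8N_B)^{-|B|}A\ge2\Delta$. Every $\Delta$-representation of $\mathcal Y^h$ thus has $h\in Rep$.

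A block of size $2$ contributes a factor $\Omega(n^{1/2})$ to $H$, and a block of size $3$ contributes $\Omega(n^{2/3})$. Hence $H=\Omega(n^{\gamma(Q)})$, and Proposition 4.1 applies. □

The next result shows that the improvement over the grid requires adaptivity.

**Theorem 4.2** *Fix $Q\ge2$. A deterministic algorithm that chooses its problems $P^j_\varepsilon$ before seeing any answer needs $\Omega(n^{Q-1})$ of them to guarantee a $\Delta$-representation.*

**Proof:** Let $N:=\lfloor n/2^{Q+2}\rfloor$ and $R_0:=[0,2N]^Q$. For $u\in\{N+1,\dots,2N\}^Q$ put

$$\mathcal Y^u:=\{u_1e^1,\dots,u_Qe^Q\},\qquad h:=u-(\tfrac12,\dots,\tfrac12).$$

A box containing $h$ and a point of $\mathcal Y^u$ has volume at least $2^{1-Q}A/(4N)>\Delta$. Hence $h$ must belong to $Rep$ for the instance $\mathcal Y^u\cup\{h\}$, and must not for $\mathcal Y^u$. Some subproblem has to distinguish the two instances by returning $h$.

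The problem $P^j_\varepsilon$ returns $h$ only if $u_m-\frac12\le\varepsilon_m<u_m$ for all $m\ne j$. Otherwise $h$ is infeasible, or some $u_me^m$ is feasible and better. Each subproblem therefore serves at most $N$ of the $N^Q$ vectors $u$. □

## 5 Quality of the box representation

We now go through the four quality attributes used in [8].

**Cardinality.** The size of the output of Algorithm 1 cannot be improved in the worst case. The proof uses the algebraic lattices familiar from Frolov's quadrature formulas [7].

**Proposition 5.1** *For fixed $Q\ge2$ and all large $n$, there is a finite integral instance for which every $\Delta$-representation has $\Omega(n^{1-1/Q})$ points and boxes.*

**Proof:** The real embeddings of a totally real number field of degree $Q$ map its ring of integers to a lattice in $\mathbb R^Q$. Every nonzero lattice vector $x$ satisfies $|x_1\cdots x_Q|\ge1$, since this product is the norm of a nonzero algebraic integer.

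Let $N:=(n/2)^{1/Q}$ and $R_0:=[0,N]^Q$, so that $\Delta=1/2$. Group the $\Omega(N^Q)$ lattice points $y\in R_0$ by the value of $\lfloor(y_1+\dots+y_Q)/Q\rfloor$. Some group $\mathcal Y$ has $\Omega(N^{Q-1})$ points.

By the inequality of arithmetic and geometric means, a nonzero nonnegative lattice vector has coordinate sum at least $Q$. Hence all points of $\mathcal Y$ are nondominated. A box containing two of them has volume at least $1>\Delta$, so each needs its own box and belongs to $Rep$. Both properties survive a small perturbation to rational coordinates, followed by scaling to integers. □

**Accuracy.** Let $s_1,\dots,s_Q$ be the side lengths of a box, divided by those of $R_0$. For $p\in[-\infty,\infty]$ consider the power mean

$$M_p:=\Bigl(\frac1Q\sum_js_j^p\Bigr)^{1/p},$$

with the usual limiting values. Thus $M_{-\infty}$ is the shortest side, $M_0$ is the $Q$-th root of the relative volume, $M_2$ is proportional to the diagonal, and $M_\infty$ is the longest side. The requirement $M_p\le\delta$ becomes stronger as $p$ grows.

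**Theorem 5.1** *Fix $Q\ge3$ and $p$. In the definition of a representation, replace the volume bound by $M_p\le\delta$. The optimal worst-case number of convex subproblems is*

*a) $\Theta(\delta^{-(Q-1)})$ if $p<0$;*

*b) $\Theta(\delta^{-Q\gamma(Q)})$ if $p=0$;*

*c) infinite if $p>0$ and $\delta<Q^{-1/p}$.*

*The constants in a) may depend on $p$. The upper bounds are attained with lexicographic ε-constraint problems.*

**Proof:** a) We have $M_{-\infty}\le M_p\le Q^{1/|p|}M_{-\infty}$. Algorithm 2 with $N=\lceil Q^{1/|p|}/\delta\rceil$ gives the upper bound. For the lower bound, use a single block $B=\{1,\dots,Q\}$ with $N_B=\lfloor1/(9\delta)\rfloor$. A box containing a hole and a point of $S$ has all relative sides at least $1/(8N_B)>\delta$. Apply Proposition 4.1.

b) Apply Theorems 3.1 and 4.1 with $n=\delta^{-Q}$.

c) Use the single block $B=\{1,2\}$. Every hole has third coordinate $1$, and every point of $S$ has third coordinate $0$. A box containing both has $M_p\ge Q^{-1/p}>\delta$. Proposition 4.1 applies with $H=N_B$, which can be arbitrarily large. □

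Part c) includes Sayın's coverage error in every $\ell_p$ norm. With convex subproblems, a method that bounds its effort in terms of the coverage error must therefore admit dominated representatives, as [13] does.

Algorithm 1 also guarantees approximate dominance. Its initialization includes the shape $(t,\dots,t)$ with $t=\lceil L/Q\rceil$. By Proposition 3.1 a), every outcome $y$ has a point of $Rep$ that exceeds $y$ in each objective by at most $n^{-1/Q}$ times the corresponding side of $R_0$.

**Error.** Both algorithms have error zero by Proposition 2.1. This requirement is the cause of the superlinear effort for $Q\ge5$. If dominated representatives were allowed, one could divide $R_0$ into $\mathcal O(n)$ boxes of volume at most $\Delta$ and search each of them for an arbitrary outcome with one convex subproblem.

**Cluster Density.** For the volume guarantee it suffices to keep one point for each returned box. We do not claim a lower bound on the distances between representing points.

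## 6 Conclusion and Further Research

For every fixed number of criteria we have determined, up to a constant factor, the worst-case number of convex subproblems needed for a $\Delta$-representation. The optimum is attained with lexicographic ε-constraint problems, and the resulting representation has optimal worst-case size. The hardest instances split the criteria into independent pairs, with one triple if $Q$ is odd. The same configurations are the only maximizers in Lemma 3.3.

Several questions remain. We have not tried to optimize the dependence of the constants on $Q$, and we have not tested Algorithm 1 numerically. It would be useful to know whether the same bounds hold when each point may represent only one box.

The lower bounds do not cover subproblems with disjunctive constraints, such as those of Sylva and Crema [18]. Nor do they cover algorithms that use the structure of $\mathcal X$ directly. Finally, Theorems 3.1 and 4.2 treat full adaptivity and none at all. The exponent for a fixed number of two or more parallel rounds is open.
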